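# Limits on learning physical concepts from thermal environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for physical concepts assume that an observation determines its latent state. A spin configuration drawn at an unrecorded temperature does not. We determine how far the theory extends to Gibbs samples with $r$ hidden couplings, unknown bounded observables conjugate to them, and an unknown reference measure. Suppose the observables have a joint density and the couplings are selected from a smooth positive background on a box. Then $r+2$ environments with generic set points identify the observables up to an affine map. The competing model may select its couplings in any way, provided their tails are lighter than every Gaussian and its $r$ bounded observables have a joint density. We prove matching impossibility results. With $r+1$ environments an inequivalent competitor always exists. No number of environments suffices if Gaussian tails are allowed or if the spectrum is finite. Finally, when the coupling distributions are unknown, excluding a small quadratic distortion $\eta$ of an observable of size $N$ takes $\exp[\Omega(N/\eta)]$ samples.

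---

Comparing experimental conditions can reveal the variables that govern a system. Rajendran *et al.* [1] showed that $r+2$ environments, obtained by Gaussian selection, identify $r$ concepts behind an unknown injective observation map. Duffy *et al.* [2] removed a separation assumption from this result and applied it to physical systems. Their Ising and XY experiments, however, select a temperature and then draw a random configuration at that temperature. Every configuration can occur at every temperature, so the selected variable is not a function of the observation.

Existing results on noisy observations address other settings. They treat additive noise of known law [3], kernels that factor through a fixed base kernel [4], or three conditionally independent observations of the same latent state [5]. The sufficient statistics of an unknown exponential family can be recovered when each environment is known to be a single member of the family [3,6]. The mixing law can be recovered when the family is known [7]. Mixtures of Gibbs states are studied as superstatistics [8], where affine changes of the energy are a known symmetry [9]. We know of no result that decides when these are the only ambiguity if the family and the mixing laws are both unknown and each latent state is observed once.

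We give such a result and establish its limits. Thermal noise makes the density ratios quotients of entire functions, and this rigidity replaces the assumption of Gaussian selection. The number $r+2$ reappears, and here it is optimal, whereas Ref. [1] expected $r+1$ to suffice in the noiseless problem. The quantity identified by temperature selection is the energy.

*Framework—*We retain the environments of Ref. [2] and replace its deterministic observation map by a Gibbs state. The concepts are the couplings $\theta\in\mathbb R^r$ on which the environments select.

*Setup—*A *thermal model* consists of a finite nonzero measure $\nu$ on a measurable space $\mathcal X$, a bounded measurable map $O:\mathcal X\to\mathbb R^r$, and probability laws $\pi_1,\dots,\pi_m$ for $\theta$. Environment $e$ produces the distribution

$$p_e=\int P_\theta\,\pi_e(d\theta),\qquad P_\theta(dx)=\frac{e^{\theta\cdot O(x)}}{Z(\theta)}\,\nu(dx).\tag{1}$$

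Only the $p_e$ are observable. For temperature selection, $\theta=1/T$ and $O=-H$. *Gaussian selection* is the special case

$$\pi_e(d\theta)\propto\exp\Big[-\tfrac12\sum_iM^{\rm raw}_{ei}\theta_i^2+B_e\cdot\theta\Big]\pi_0(\theta)\,d\theta,\tag{2}$$

and its contrast matrix $M$ has rows $M_e^{\rm raw}-M_1^{\rm raw}$.

A model has *bounded controls* if the $\pi_e$ have compact support. It has *continuous spectrum* if the law of $O$ under $\nu$ has a Lebesgue density on $\mathbb R^r$. A *rival* is a thermal model on $\mathcal X$, with any number $\tilde r$ of concepts, that produces the same $p_1,\dots,p_m$. Its quantities carry tildes.

Equation (1) can be written as

$$p_e=L_e(O)\,\nu,\qquad L_e(t)=\int e^{\theta\cdot t}q_e(d\theta),\qquad q_e=\pi_e/Z.\tag{3}$$

The density ratios are therefore $R(O(x))$, where $R=(L_2/L_1,\dots,L_m/L_1)$. With bounded controls, $L=(L_1,\dots,L_m)$ is entire on $\mathbb C^r$. Write $v\parallel v'$ for linearly dependent vectors. We use two diversity conditions.

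**(D1)** There are $\bar\theta\in\mathbb R^r$, $c,\omega>0$ and an integer $d\ge0$ such that, for all $t\in\mathbb C^r$,
$$|L(t)|\ge c\,(1+|t|)^{-d}\exp\big(\bar\theta\cdot\operatorname{Re}t+2\omega\|\operatorname{Re}t\|_1\big).$$

**(D2)** The set $S=\{t\in\mathbb C^r: L(t')\parallel L(t)\text{ for some }t'\ne t\}$ is null in $\mathbb C^r$, and $S\cap\mathbb R^r$ is null in $\mathbb R^r$.

**Theorem 1** (Identification under thermal noise). Consider a model with continuous spectrum and bounded controls that satisfies (D1) and (D2). Let a rival have continuous spectrum and, for an integer $k\ge2$, satisfy

$$\int\exp\big(\tau|\theta|^{k/(k-1)}\big)\,\tilde\pi_e(d\theta)<\infty\quad\text{for all }\tau>0\text{ and all }e.\tag{4}$$

(a) Almost everywhere, $O=\phi(\tilde O)$ for a polynomial map $\phi$ of degree at most $k-1$. In particular, $k=2$ gives $O=A\tilde O+t_0$ with $\operatorname{rank}A=r$.

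(b) If the rival also has bounded controls and satisfies (D1) and (D2), then $\tilde r=r$. The joint laws of concepts and observations agree in every environment under one affine change $\tilde\theta=A^\top\theta+a$.

(c) If, in addition, both models have the form (2) and $\operatorname{rank}M=r$, then this change is a permutation, scaling and translation.

Part (c) is the conclusion of Ref. [2], now for concepts that the observation does not determine. Part (a) needs no selection model for the rival.

Condition (D1) excludes common zeros of the $L_e$, including approximate ones at infinity. It is a coprimality condition of the kind introduced by Hörmander [10]. Condition (D2) says that the ratios, continued to complex arguments, are injective almost everywhere. Both hold for standard designs.

**Proposition 1** (Generic designs with $r+2$ environments). For every $O$ and $\nu$, conditions (D1) and (D2) hold in the following cases.

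(a) Let $K\subset\mathbb R^r$ be a compact box with nonempty interior. Let $w_1,\dots,w_m$ be smooth and strictly positive on $K$, and let $u:K\to\mathbb R^r$ be smooth and injective. Put $\pi_e\propto w_e(\theta)e^{B_e\cdot u(\theta)}d\theta$ on $K$. If $m\ge r+2$, the conditions hold for every $B_1$ and almost every $(B_2,\dots,B_m)$.

(b) The $\pi_e$ are point masses at $\theta^{(e)}$, and the differences $\theta^{(e)}-\theta^{(1)}$ generate a dense subgroup of $\mathbb R^r$.

Case (a) includes Gaussian windows of any fixed widths, equal or not, applied to a smooth positive background on $K$. The map $u$ lets the windows be Gaussian in $T$ instead of $1/T$.

Some genericity is necessary. Take $r=1$ and equally spaced couplings $\theta^{(e)}=e$, and define $\tilde O$ by $\exp O=\kappa+\exp\tilde O$ with $\kappa>0$ small. The binomial expansion of $(\kappa+\exp\tilde O)^e$ gives a nonlinear rival for every $m$.

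*Limits of identification—*The number of environments, the tail condition at $k=2$ and the continuous spectrum are all needed. Each obstruction applies to every system in its class.

**Theorem 2** (Three obstructions). Consider any thermal model with bounded controls.

(i) Suppose it has continuous spectrum and $m\le r+1$. There is a rival with $\tilde r=r$, continuous spectrum and bounded controls for which $O$ is not almost everywhere an affine function of $\tilde O$.

(ii) Suppose it has continuous spectrum, and let $m$ be arbitrary. For each fixed $\tau>0$ there is a rival with $\tilde r=r$, continuous spectrum and $\int e^{\tau|\theta|^2}d\tilde\pi_e<\infty$ for all $e$, in which $O_1=\tilde O_1+\gamma\tilde O_1^2/2$ with $\gamma>0$.

(iii) Suppose $O$ takes finitely many values, and let $m$ be arbitrary. Every measurable $\tilde O:\mathcal X\to\mathbb R$ that takes finitely many values and determines $O$ is the observable of a rival with bounded controls.

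The failure at $m=r+1$ can persist even when the learner knows the selection windows exactly.

**Proposition 2** (Known windows). In Proposition 1(a), take $m=r+1$. Let $\mathcal B$ be a closed ball whose interior contains the closure of the range of $O$, and assume continuous spectrum. For almost every $(B_1,\dots,B_m)$ such that $DR$ is invertible on $\mathcal B$, the rival in Theorem 2(i) can be chosen with $\tilde\pi_e=w\pi_e$ for a single smooth positive function $w$.

Such a rival has the same windows and a different background. The invertibility assumption holds on a nonempty open set of designs. Indeed, take equal $w_e$, $u(\theta)=\theta$ and $B_{i+1}=B_1+\epsilon\mathbf e_i$. Then $D\log R=\epsilon D^2\log L_1+O(\epsilon^2)$ on $\mathcal B$, and $D^2\log L_1$ is a positive definite covariance matrix.

*The number of samples—*Exact identification need not be statistically accessible. In the next result, $N$ is proportional to the number of spins when $O_1$ is extensive.

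**Theorem 3** (Exponential sample bound). Consider a thermal model with $|O_1|\le N$ in which every $\pi_e$ is supported in $\{0\le\theta_1\le b\}$. Let $\Delta>0$ and $0<\eta\le\min\{1/4,\Delta/(4b)\}$. There is a second model with the same $\nu$ and with

$$O_1=\tilde O_1+\frac{\eta}{2N}\tilde O_1^2,\qquad O_i=\tilde O_i\quad(i>1),$$

such that each $\tilde\pi_e$ is supported within distance $\Delta$ of the support of $\pi_e$, and

$$\operatorname{TV}(p_e,\tilde p_e)\le2\exp\Big(-\frac{\Delta^2N}{8b\eta}\Big)\quad\text{for all }e.\tag{5}$$

A test between the two models whose error probabilities sum to at most $1/2$ needs at least $\frac14\exp[\Delta^2N/(8b\eta)]$ samples. This holds for every $m$ and every adaptive allocation of samples to environments.

At fixed $N$, distributions that agree to within $\epsilon$ can thus hide a distortion of order $1/\log(1/\epsilon)$. For an explicit design with three temperatures, this relation is nearly sharp.

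**Proposition 3** (Nearly matching stability). Take $r=1$, continuous spectrum, and point masses at $\theta^{(1)}$, $\theta^{(1)}+\sigma$ and $\theta^{(1)}+\sqrt2\sigma$, where $\sigma>0$. Given $N',b'>0$, there are $C,\epsilon_0>0$ with the following property. Suppose a model with one observable has $|\tilde O|\le N'$, couplings in $[-b',b']$, and $\operatorname{TV}(p_e,\tilde p_e)\le\epsilon\le\epsilon_0$ for $e=1,2,3$. Then, for some real $A$ and $t_0$,

$$|O-A\tilde O-t_0|\le C\,\frac{[\log\log(1/\epsilon)]^2}{\log(1/\epsilon)}$$

outside an event of $p_1$-probability at most $C\sqrt\epsilon$.

*Statistical mechanics—*The two spin systems of Ref. [2] fall on opposite sides of these results.

The XY energy on a finite lattice is a nonconstant analytic function on a torus, so it has continuous spectrum. Take a smooth positive base distribution on a compact interval of positive temperatures, and apply two Gaussian windows to it. For almost every pair of window centres, these three environments identify $H$ in the sense of Theorem 1(a). Two environments never do.

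The Ising energy takes finitely many values. For any function $f$ of the spins, $f+\epsilon H$ determines $H$ for all but finitely many $\epsilon$. By Theorem 2(iii), every observable is therefore arbitrarily close to one that explains all the environments exactly, with a suitable reference measure.

In both systems the density ratios depend only on the energy. This consequence of sufficiency is familiar from the analysis of optimal phase classifiers [11]. The magnetisation $\mathcal M$ does become a rival observable in the mean-field XY model, where $-H=N|\mathcal M|^2/2$. There the Hubbard–Stratonovich identity [12] rewrites a random temperature exactly as a random field with Gaussian tails. The threshold in Theorem 1 is thus the point at which, in this model, the order parameter becomes an equally valid explanation of the data.

*Conclusion—*For continuous spectra, generic set points and smooth positive backgrounds on a box, identification from $r+2$ environments survives thermal noise and requires no Gaussian selection. It cannot be extended to fewer environments, to rivals with Gaussian tails or to finite spectra. With unknown coupling distributions, its sample cost is at least exponential in the system size. We leave open whether Proposition 1 has an analogue for arbitrary bounded backgrounds, and whether an estimator attains the resolution in Proposition 3.

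# Appendix

Positive constants $c,C$ may change from line to line.

## Proof of Theorem 1

*Proof strategy.* Equality of the density ratios gives a local holomorphic map from the rival's observables to the true ones. By (D2), its continuation along almost every complex line is single valued, and can stop only where the map tends to infinity. Condition (D1) supplies auxiliary functions that tend to zero at such points. These functions extend to the whole plane, which forces the map to be entire. Their growth then bounds its degree.

We use three standard facts. An irreducible complex analytic set has a connected regular part and a singular part of smaller dimension [13]. An irreducible analytic curve is the image of a connected Riemann surface, its normalisation, under a holomorphic map that is one-to-one outside a countable set [13]. Finally, Radó's theorem states that a continuous function on $\mathbb C$ that is holomorphic wherever it is nonzero is entire [14].

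*Proof.* Since $\tilde O$ is bounded, $\tilde Z(\theta)\ge ce^{-C|\theta|}$. Young's inequality and (4) show that $\tilde L$ is entire, with

$$\max_{|s|\le\rho}\log^+|\tilde L(s)|=o(\rho^k).\tag{6}$$

All components of $L$ and $\tilde L$ are positive at real points. Hence $\nu$ and $\tilde\nu$ have the same null sets, and $R(O)=\tilde R(\tilde O)$ almost everywhere.

*Step 1: Construct a local map between the observables.* The generic rank of $DR$ is $r$, since otherwise the constant-rank theorem would put an open set inside $S$. So the rank is $r$ at almost every real point. Each such point is the centre of a ball $U\subset\mathbb C^r$ that $R$ maps biholomorphically onto a submanifold $Y$, defined by holomorphic equations in an open set $V\subset\mathbb C^{m-1}$.

Countably many of these balls cover almost all values of $O$. We can therefore choose $U$, and a connected component $W$ of $\tilde R^{-1}(V)$, such that the event
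$$\{O\in U,\ \tilde O\in W,\ R(O)=\tilde R(\tilde O)\}$$
has positive measure. The values of $\tilde O$ on this event form a non-null subset of $\mathbb R^{\tilde r}$. A holomorphic function on $W$ that vanishes on such a set vanishes identically, so $\tilde R(W)\subset Y$. Define

$$\phi=(R|_U)^{-1}\circ\tilde R:W\to U.$$

Because $U$ is invariant under conjugation and $R|_U$ is injective, $\phi$ is real at real points. Its real image contains the values of $O$ on the event above, and so is not null. By Sard's theorem, $D\phi$ has rank $r$ at some real point $s_0\in W$.

*Step 2: Continue the map along almost every line.* Inside $W\times U$, the analytic set
$$\{(s,t)\in\mathbb C^{\tilde r}\times\mathbb C^r:\tilde L(s)\parallel L(t)\}$$
coincides with the graph of $\phi$. Let $\Gamma$ be the irreducible component containing this graph. It has dimension $\tilde r$, and its projection to $t$ is a submersion outside a null subset of $\Gamma$.

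By (D2), the points of $\Gamma$ with $t\in S$ form a null subset of $\Gamma$. Their projection $S'\subset\mathbb C^{\tilde r}$ is therefore null. If $s\notin S'$ and $\tilde L(s)\ne0$, at most one point of $\Gamma$ lies over $s$.

By Fubini's theorem, for almost every $v\in\mathbb C^{\tilde r}$ the set $\{\zeta\in\mathbb C:s_0+\zeta v\in S'\}$ is null. Fix such a $v$. Near $(0,\phi(s_0))$, the analytic set $\{(\zeta,t):(s_0+\zeta v,t)\in\Gamma\}$ is the graph of $\zeta\mapsto\phi(s_0+\zeta v)$. Let $\mathcal C$ be its irreducible component through this point. It is a closed analytic curve in $\mathbb C\times\mathbb C^r$.

On the normalisation of $\mathcal C$, the function $\zeta$ is nonconstant and hence open. Suppose it takes the same value at two points. Then it takes every value in some disc at least twice. Apart from countably many values, this happens at distinct points of $\mathcal C$ with $\tilde L(s_0+\zeta v)\ne0$. That contradicts the choice of $v$.

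Thus $\zeta$ is injective, and $\mathcal C$ is the graph of a holomorphic map $g:\Omega\to\mathbb C^r$ on a domain $\Omega\ni0$. Since $\mathcal C$ is closed,

$$|g(\zeta)|\to\infty\quad\text{as }\zeta\text{ approaches any finite point of }\partial\Omega.\tag{7}$$

*Step 3: Show that the continuation is entire.* By (D1), $L$ never vanishes. Hence $\tilde L(s_0+\zeta v)=\lambda(\zeta)L(g(\zeta))$ for a holomorphic function $\lambda$ on $\Omega$. Put

$$\psi(t)=e^{\bar\theta\cdot t}\prod_{i=1}^r\Big(\frac{\sinh\kappa t_i}{\kappa t_i}\Big)^{d+2},\qquad\kappa=\frac{\omega}{d+2}.$$

Let $h$ be any of the functions $1$, $t_i$ and $e^{\omega t_i}$. The bound $|\sinh z/z|\le Ce^{|\operatorname{Re}z|}/(1+|z|)$ and (D1) give $|h(t)\psi(t)|\le C|L(t)|/(1+|t|)$. The function $F_h=\lambda\cdot(h\psi)\circ g$ therefore satisfies

$$|F_h(\zeta)|\le\frac{C\,|\tilde L(s_0+\zeta v)|}{1+|g(\zeta)|}.\tag{8}$$

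Extend $F_h$ by zero outside $\Omega$. By (7) and (8) the extension is continuous, and by Radó's theorem it is entire.

We have $F_1(0)\ne0$, because $s_0$ and $g(0)$ are real. The complement of $\Omega$ consists of zeros of $F_1$, so it is discrete. Both $g_i$ and $e^{\omega g_i}$ have the form $F_h/F_1$, so both are meromorphic on $\mathbb C$. At a point outside $\Omega$, some $g_i$ would have a pole by (7). Then $e^{\omega g_i}$ would have an essential singularity, which is impossible. Hence $\Omega=\mathbb C$.

*Step 4: Bound the degree.* Let $\langle\cdot\rangle_\rho$ denote the mean over $|\zeta|=\rho$. Apply (6) and (8) with $h=1$ and $h=e^{\omega t_i}$. Uniformly on this circle,
$$\log|F_1|+\omega(\operatorname{Re}g_i)^+\le o(\rho^k).$$
Since $\langle\log|F_1|\rangle_\rho\ge\log|F_1(0)|$, we obtain $\langle(\operatorname{Re}g_i)^+\rangle_\rho=o(\rho^k)$. For $j\ge1$, the Taylor coefficients $c_j$ of $g_i$ satisfy

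$$|c_j|\rho^j\le2\langle|\operatorname{Re}g_i|\rangle_\rho=4\langle(\operatorname{Re}g_i)^+\rangle_\rho-2\operatorname{Re}c_0.$$

So $c_j=0$ for $j\ge k$. The homogeneous Taylor terms of $\phi$ at $s_0$ of degree at least $k$ thus vanish at almost every $v$, and hence identically.

Therefore $\phi$ is a real polynomial map of degree at most $k-1$. By analytic continuation, $\tilde L(s)\parallel L(\phi(s))$ for all $s$. Almost everywhere we now have $L(O)\parallel L(\phi(\tilde O))$ and $O\notin S$, which gives $O=\phi(\tilde O)$. If $\phi$ is affine, its linear part has rank $r$ because $O$ has a density. This proves (a).

*Step 5: Identify the concepts.* Under the assumptions of (b), part (a) applies in both directions. So $\tilde r=r$ and $A$ is invertible. Write $\tilde L(s)=\lambda(s)L(As+t_0)$. Condition (D1) for the two models and the bounded controls make $\lambda$ entire, nowhere zero and bounded by $Ce^{C|s|}$. Its logarithm is therefore affine. Positivity at real points gives $\lambda(s)=\lambda_0e^{a\cdot s}$ with $\lambda_0>0$ and $a$ real.

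Uniqueness of Laplace transforms and (3) now give

$$\tilde q_e=(\theta\mapsto A^\top\theta+a)_*\big(\lambda_0e^{\theta\cdot t_0}q_e\big),\qquad\tilde\nu=\lambda_0^{-1}e^{-a\cdot\tilde O}\nu.\tag{9}$$

Substitution shows that this affine map carries the joint law $e^{\theta\cdot O}q_e(d\theta)\nu(dx)$ to that of the rival. This proves (b).

For (c), the functions $\log(d\pi_e/d\pi_1)$ of the two models are quadratic polynomials. After the affine change they agree on a set of positive Lebesgue measure, and hence everywhere. Their Hessians satisfy $\operatorname{diag}(M_e)=A\operatorname{diag}(\tilde M_e)A^\top$ for corresponding contrast rows. Since the rows of $M$ span $\mathbb R^r$, each matrix $(A^{-1}\mathbf e_i)(A^{-1}\mathbf e_i)^\top$ is diagonal. Each column of the invertible matrix $A^{-1}$ thus has exactly one nonzero entry. ∎

## Proof of Proposition 1

*Proof.* In case (b), $|L(t)|\ge c\exp(\max_e\theta^{(e)}\cdot\operatorname{Re}t)$. The convex hull of the $\theta^{(e)}$ contains a cube, which gives (D1). If $L(t)\parallel L(t')$, then $e^{\theta\cdot(t-t')}=1$ on a dense subgroup of $\mathbb R^r$. Hence $t=t'$, which gives (D2).

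In case (a), rescaling the $L_e$ does not affect either condition. We therefore take $q_e$ to be the smooth density $w_ee^{B_e\cdot u}/Z$.

*Step 1: Remove one dimension with each environment.* Let $\mu_p$ be nonzero complex measures on $K$, depending holomorphically on a point $p$ of an $r$-dimensional complex manifold. It suffices that they be defined locally, up to a nonvanishing holomorphic factor. We claim that, for almost every choice of $r+1$ of the vectors $B_e$, the corresponding equations

$$\int q_e\,d\mu_p=0\tag{10}$$

have no common solution $p$.

For fixed $p$, the left side is, as a function of $B_e$, the Laplace transform of the nonzero measure $u_*(w_e\mu_p/Z)$. It vanishes only on a null set. Impose the equations one at a time. At each stage the solution set has countably many irreducible components. Choose a point in each. For almost every next vector $B_e$, the new equation fails at all the chosen points, so the dimension drops.

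After $r+1$ stages the solution set is empty. The exceptional set of vectors is $\sigma$-compact and hence measurable, so Fubini's theorem proves the claim.

*Step 2: Verify (D2).* Fix $t$ with $L_1(t)\neq0$. Apply Step 1 to environments $2,\dots,r+2$, with $p=t'\in\mathbb C^r\setminus\{t\}$ and
$$\mu_{t'}=\big[L_1(t)e^{t'\cdot\theta}-L_1(t')e^{t\cdot\theta}\big]d\theta.$$
This shows that $t\notin S$ for almost every design. The set of pairs of a point $t$ and a design for which $t\in S$ is $\sigma$-compact. The zeros of $L_1$ form a null set with no real points. Fubini's theorem, applied over $\mathbb C^r$ and over $\mathbb R^r$, gives (D2).

*Step 3: Verify (D1).* Write $K=\prod_i[\theta_i^-,\theta_i^+]$. For each $I\subset\{1,\dots,r\}$, consider the measures

$$\bigotimes_{i\in I}e^{t_i\theta_i}d\theta_i\ \otimes\ \bigotimes_{i\notin I}\big(\alpha_i\delta_{\theta_i^+}-\beta_i\delta_{\theta_i^-}\big),\qquad(\alpha_i,\beta_i)\ne(0,0).\tag{11}$$

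Up to scale, they are parametrised by $\mathbb C^{|I|}\times(\mathbb{CP}^1)^{r-|I|}$. By Step 1, for almost every design none of them annihilates all the $q_e$. For such a design we claim that

$$|L(t)|\ge c\prod_i\frac{e^{h_i(t_i)}}{1+|t_i|},\qquad h_i(z)=\max(\theta_i^-\operatorname{Re}z,\theta_i^+\operatorname{Re}z).\tag{12}$$

Otherwise, take a sequence along which $|L(t)|$ divided by the product tends to zero. Pass to a subsequence on which each $t_i$ either converges or tends to infinity. In the second case, two integrations by parts give

$$(1+|t_i|)e^{-h_i(t_i)}\int_{\theta_i^-}^{\theta_i^+}e^{t_i\theta}f(\theta)\,d\theta=\alpha f(\theta_i^+)-\beta f(\theta_i^-)+O\big(\|f\|_{C^2}/|t_i|\big).$$

Here $\alpha,\beta$ do not depend on $f$, and $\max(|\alpha|,|\beta|)\to1$. Pass to a further subsequence on which these coefficients converge. Applying the formula one variable at a time to the smooth functions $q_e$ produces a measure (11) that annihilates all of them. This is a contradiction.

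Finally, (12) gives (D1), with $d=r$, $\bar\theta$ the centre of $K$, and $4\omega$ its shortest side. ∎

Step 3 uses only $r+1$ generic vectors. Thus (12) also holds when $m=r+1$, for almost every $(B_1,\dots,B_m)$.

## Proof of Theorem 2

*Proof. Step 1: Reduce to matching the ratios.* Suppose $\tilde O$ is bounded, the $\tilde q_e$ are nonzero finite positive measures of compact support, and $\tilde R(\tilde O)=R(O)$. Define

$$\tilde\nu=\frac{L_1(O)}{\tilde L_1(\tilde O)}\,\nu,\qquad\tilde\pi_e=\tilde Z\tilde q_e.\tag{13}$$

Then $\int\tilde P_\theta\,\tilde\pi_e(d\theta)=\tilde L_e(\tilde O)\tilde\nu=p_e$. Comparing total masses shows that each $\tilde\pi_e$ is a probability law. So (13) defines a rival with bounded controls.

*Step 2: Prove (i) when $DR$ has generic rank below $r$.* This includes every $m\le r$. The support of the law of $O$ contains a point $t_*$ near which the rank is constant. Near $t_*$ there is a nonvanishing smooth vector field tangent to the fibres of $R$. Cut it off inside a ball $V$ about $t_*$, small enough that $\nu(O\notin V)>0$.

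The flow for a short time is a diffeomorphism $h$ that preserves $R$, fixes the complement of $V$, and moves every point near $t_*$. Take $\tilde O=h(O)$ and $\tilde q_e=q_e$. An affine map sending $\tilde O$ to $O$ would fix a non-null set, and so would be the identity. But $\tilde O\ne O$ on a set of positive measure.

*Step 3: Prove (i) in the remaining case.* Now $m=r+1$ and $j=\det DR\not\equiv0$. The map $R$ may have critical points. We therefore perturb it by a multiple of $j^2$, as in Tougeron's implicit function theorem [15].

The function $J=L_1^{2r}j$ is a polynomial in the $L_e$ and their first derivatives. It is thus the Laplace transform of a finite signed measure of compact support. Let $E$ be the transform of the indicator of a unit cube. Then $J^2E$ is the transform of a bounded function of compact support. Let $G$ be the transform of the indicator of a ball, so large that the convolution of this indicator with $q_m$ is a positive constant on that support.

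For small $\epsilon$, the functions
$$\tilde L_e=GL_e\quad(e<m),\qquad\tilde L_m=GL_m+\epsilon J^2E$$
are transforms of positive measures of compact support. Their ratio map is
$$\tilde R=R+\epsilon j^2y_*,\qquad y_*=L_1^{4r-1}EG^{-1}\mathbf e_r.$$

We solve $R\circ\phi=\tilde R$ with the ansatz $\phi(s)=s+j(s)\operatorname{adj}(DR(s))\,y$. Taylor's formula gives
$$R(\phi(s))=R(s)+j(s)^2\,[\,y+Q(s,y)\,],$$
where $Q$ is real analytic and of order $|y|^2$. It suffices to solve $y+Q(s,y)=\epsilon y_*(s)$.

Let $\mathcal B$ be a closed ball whose interior contains the closure of the range of $O$. For small $\epsilon$, the implicit function theorem gives a solution on $\mathcal B$ that is analytic in $(s,\epsilon)$. Thus

$$\phi_\epsilon=\mathrm{id}+\epsilon X+O(\epsilon^2)\ \text{ in }C^2(\mathcal B),\qquad X=j\operatorname{adj}(DR)\,y_*\not\equiv0.$$

Translating the unit cube by $\mathbf e_1$ multiplies $X$ by $e^{s_1}$, and one $G$ can serve for both positions. At least one position therefore makes $X$ non-affine. For that position and small $\epsilon\neq0$, the map $\phi_\epsilon$ is a non-affine analytic diffeomorphism onto a set containing the range of $O$. It agrees with any affine map only on a null set. Take $\tilde O=\phi_\epsilon^{-1}(O)$ and apply Step 1.

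*Step 4: Prove (ii).* A translation of $\theta$ can be absorbed into $\nu$, so assume $0\le\theta_1\le b$. For $\gamma>0$ with $\gamma\sup|O_1|\le1/4$, define

$$\tilde O_1=\frac{2O_1}{1+\sqrt{1+2\gamma O_1}},\qquad\tilde O_i=O_i\ (i>1),\qquad\tilde\nu=\nu.$$

Then $O_1=\tilde O_1+\gamma\tilde O_1^2/2$ and $|\tilde O_1|\le2|O_1|$. Continuous spectrum is preserved.

We use the Hubbard–Stratonovich identity in probabilistic form. Draw $(\theta,x)$ from environment $e$, and then draw

$$\xi\sim\mathcal N\big(\gamma\theta_1\tilde O_1(x),\ \gamma\theta_1\big),\tag{14}$$

with $\xi=0$ if $\theta_1=0$. For $\theta_1>0$,
$$\theta_1O_1-\frac{(\xi-\gamma\theta_1\tilde O_1)^2}{2\gamma\theta_1}=(\theta_1+\xi)\tilde O_1-\frac{\xi^2}{2\gamma\theta_1}.$$
So the conditional law of $x$ given $(\theta,\xi)$ is $\tilde P_{\theta+\xi\mathbf e_1}$, and this also holds for $\theta_1=0$. Taking $\tilde\pi_e$ to be the law of $\theta+\xi\mathbf e_1$ gives a rival. The means in (14) are bounded and the variances are at most $\gamma b$. The required moment is therefore finite once $2\tau\gamma b<1$.

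*Step 5: Prove (iii).* Let $s_1,\dots,s_n$ be the values of $\tilde O$. Let $y_e\in\mathbb R^n$ list the positive values of $L_e(O)$ on the sets $\{\tilde O=s_i\}$. The matrix $G_{ij}=e^{-\kappa(s_i-s_j)^2/2}$ tends to the identity as $\kappa\to\infty$. For large $\kappa$, every vector $G^{-1}y_e$ therefore has positive entries. Put

$$\tilde q_e=\sum_j(G^{-1}y_e)_j\,e^{-\kappa s_j^2/2}\,\delta_{\kappa s_j}.$$

Then $\tilde L_e(s_i)=e^{\kappa s_i^2/2}(y_e)_i$. The ratios match, and Step 1 applies. ∎

## Proof of Proposition 2

*Proof.* Take a design satisfying (12). Let $\chi\not\equiv0$ be smooth and supported in the interior of $K$, and put $\tilde q_e=(1+\epsilon\chi)q_e$. Integration by parts bounds $|\tilde L-L|$ by $C|\epsilon|$ times the product in (12). So $\tilde L$ also satisfies (12) for small $\epsilon$.

Since $DR$ is invertible on $\mathcal B$, the implicit function theorem gives analytic maps $\phi_\epsilon$ with $R\circ\phi_\epsilon=\tilde R$ and $\phi_\epsilon\to\mathrm{id}$ in $C^1(\mathcal B)$. Set $\tilde O=\phi_\epsilon^{-1}(O)$. Equation (13) gives a rival with $w=(1+\epsilon\chi)\tilde Z/Z$.

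Suppose $O=A\tilde O+t_0$ almost everywhere. By analyticity, $\phi_\epsilon(s)=As+t_0$. The derivation of (9) then applies, because it uses only (D1) and bounded controls. Comparing supports shows that $\theta\mapsto A^\top\theta+a$ maps $K$ onto itself. A box has finitely many affine symmetries, so $A=I$ and $a=0$ for small $\epsilon$. Equation (9) now gives $1+\epsilon\chi=\lambda_0e^{\theta\cdot t_0}$ on $K$. This is impossible for $\epsilon\ne0$, since the left side equals $1$ on an open set but not everywhere. ∎

## Proof of Theorem 3

*Proof.* Use the construction (14) with $\gamma=\eta/N$. It does not require continuous spectrum. Conditionally on $(\theta,x)$, the mean of $\xi$ has modulus at most $2\eta b\le\Delta/2$, and its variance is at most $\eta b/N$. Hence
$$\Pr(|\xi|>\Delta)\le2\exp[-\Delta^2N/(8b\eta)].$$
Replace $\xi$ by zero on this event. The new coupling laws have the stated support. They differ from those of the exact rival by at most this probability in total variation, and so do their Gibbs mixtures. This proves (5).

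Couple the two experiments one sample at a time. With $n$ samples, their transcripts differ with probability at most $n$ times the right side of (5), even under adaptive allocation. A test with error sum at most $1/2$ requires this probability to be at least $1/2$. ∎

## Proof of Proposition 3

*Proof.* Constants depend only on the true model, $N'$ and $b'$. Put $\ell=\log(1/\epsilon)$, and normalise $\tilde\nu$ to have mass one. The masses of the $\tilde q_e$ then lie between two positive constants. Consequently $|\tilde L_e(s)|+|\tilde L_e'(s)|\le Ce^{b'|s|}$ everywhere, and $\operatorname{Re}\tilde L_e\ge c$ on the rectangle
$$\mathcal Q=\{|\operatorname{Re}s|\le N'+2,\ |\operatorname{Im}s|\le1/b'\}.$$

Write $dp_e/dp_1=C_e\exp[(\theta^{(e)}-\theta^{(1)})O]$, and define
$$f_e=\log\frac{\tilde L_e}{C_e\tilde L_1},\qquad f=f_3-\sqrt2f_2.$$
These functions and their derivatives are uniformly bounded on $\mathcal Q$.

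*Step 1: Show that $f'$ is small on a disc.* The total variation bounds give
$$\int\Big|\frac{dp_e}{dp_1}-\frac{\tilde L_e}{\tilde L_1}(\tilde O)\Big|\,dp_1\le C\epsilon.$$
By Markov's inequality, outside an event of probability $C\sqrt\epsilon$,

$$|f_2(\tilde O)-\sigma O|\le\sqrt\epsilon,\qquad|f_3(\tilde O)-\sqrt2\sigma O|\le\sqrt\epsilon.\tag{15}$$

By continuous spectrum, the values of $\sigma O$ on the event (15) have outer Lebesgue measure at least $c$. They include at least $c/\sqrt\epsilon$ points separated by $3\sqrt\epsilon$. Since $f_2$ is Lipschitz, the corresponding values of $\tilde O$ are separated by $c\sqrt\epsilon$. At each of them $|f|\le3\sqrt\epsilon$. Hence $|f|\le C\sqrt\epsilon$ on a union of intervals in $[-N'-1,N'+1]$ of total length at least $c$.

In the upper half of $\mathcal Q$, this union has harmonic measure at least $c$ at every point of a fixed disc about $s_*=i/(2b')$. The two-constants theorem [16] gives $|f|\le C\epsilon^c$ on that disc. Cauchy's estimate gives the same bound for $f'$ on a smaller disc.

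*Step 2: Extend the bound to a large disc.* The function $f'$ is a linear combination of logarithmic derivatives of the $\tilde L_e$. So $\tilde L_1\tilde L_2\tilde L_3f'$ is entire and bounded by $Ce^{3b'|s|}$. For large $\rho$, the three-circles theorem about $s_*$, with outer radii $3\rho$ and $6\rho$, gives

$$\log|\tilde L_1\tilde L_2\tilde L_3f'|\le-c\ell/\log\rho+C\rho\qquad(|s|\le2\rho).\tag{16}$$

By Jensen's formula, each $\tilde L_e$ has at most $C\rho$ zeros $z$ with $|z|\le4\rho$, counted with multiplicity. On $|s|<4\rho$, write $\tilde L_e=e^{g_e}\prod_z(1-s/z)$ with $g_e(0)$ real. Each factor has modulus at least one on $|s|=8\rho$, so the maximum principle gives $\operatorname{Re}g_e\le C\rho$. The Borel–Carathéodory and Cauchy inequalities then give $|g_e|\le C\rho$ on $|s|\le2\rho$, and $|g_e''|\le C/\rho$ on $|s|\le\rho$.

Surround each of these zeros by an open disc of radius $\rho^{-3}$. Outside the discs, and within $|s|\le2\rho$, we have $\log|\tilde L_e|\ge-C\rho\log\rho$. Choose
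$$\rho=c_0\,\ell/(\log\ell)^2$$
with $c_0$ small. Then (16) gives $|f'|\le1$ on the same region.

*Step 3: Pair the zeros.* Each connected cluster of discs has diameter and boundary length at most $C\rho^{-2}$. Consider a cluster that meets $|s|\le\rho$ and contains $n_e$ zeros of $\tilde L_e$. Integrating $f'$ over its boundary gives
$$|(n_3-n_1)-\sqrt2(n_2-n_1)|\le C\rho^{-2}.$$
For integers $p,q$ of modulus at most $C\rho$, not both zero,
$$|p-\sqrt2q|=\frac{|p^2-2q^2|}{|p+\sqrt2q|}\ge\frac c\rho.$$
Hence $n_1=n_2=n_3$ once $\epsilon$ is small.

For $s\in[-N',N']$, the factorisation gives
$$f_2''(s)=g_2''(s)-g_1''(s)-\sum_{\tilde L_2(z)=0}\frac1{(s-z)^2}+\sum_{\tilde L_1(z)=0}\frac1{(s-z)^2},$$
where the sums run over $|z|\le4\rho$. In clusters meeting $|s|\le\rho$, pair the zeros of $\tilde L_1$ with those of $\tilde L_2$. All zeros lie outside $\mathcal Q$, so each pair contributes at most $C\rho^{-2}$. Every other zero has $|z|>\rho$, and also contributes at most $C\rho^{-2}$.

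Therefore $|f_2''|\le C/\rho$ on $[-N',N']$, and $f_2$ is within $C/\rho$ of an affine function there. The first inequality in (15) completes the proof. ∎
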